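# The Optimal Risk Ratio for High-Dimensional Survival Model Averaging under the Integrated Intensity Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging for censored data has been assessed by the quadratic loss between the true and predicted integrated intensities. We ask how close any method can come to the best averaged model under this loss when no regression model is imposed on the hazard. Under covariate-free censoring, and with more predictors than subjects, the smallest risk ratio that can be guaranteed is a universal constant between 2.66 and 3. The ratio does not return to one as the misspecification vanishes. Its limit is exactly

$$\kappa_0=\sup_{a,b\ge0}\frac{\iint_{0<u<v<1}\{b(u)+a(v)\}^3\,\mathrm du\,\mathrm dv}{\int_0^1\{a(u)^3+b(u)^3\}\,\mathrm du}\in(2.66,\,2.70).$$

One predictor attains both constants for the end-time, integrated and supremum risks, with a finite-sample remainder that does not involve the dimension. If censoring may depend on the predictors, no finite ratio can be guaranteed for the end-time or integrated risk. The evaluation of $\kappa_0$ rests on a triangle inequality for the cube root of the loss.

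**Keywords:** Approximation Factor, Censored Data, Integrated Intensity, Minimax Theory, Model Averaging, Oracle Inequality, Unobserved Heterogeneity

## 1. Introduction

Survival studies with many predictors seldom support a single trusted model, so it is natural to fit several small models and combine them. He et al. (2020) developed this approach for Cox regression. They measured a combination by the squared distance between its integrated intensity and the true one, and gave conditions under which cross-validated weights have a loss ratio to the best weights that tends to one. Their framework specifies no true model, but their conditions restrict the distance between the truth and the candidates. This raises a question about the loss itself: what is the smallest ratio that any method can guarantee without such a restriction?

In most of the model averaging literature, the ratio attained is one. Examples include jackknife averaging (Hansen and Racine, 2012), its high-dimensional version (Ando and Li, 2014), and cross-validated averaging under general losses (Wan et al., 2025). For censored data, Keleş et al. (2004) matched the oracle selector for risks defined by a full-data loss, and Gaïffas and Guilloux (2009) obtained a leading constant arbitrarily close to one for the hazard rate. Underwood et al. (2025) obtained oracle rates for combining relative risk estimators. In these problems, differences between candidates can be assessed from the data. The integrated intensity is different, because it is the unknown cumulative hazard evaluated at the subject's own follow-up time. The closest precedent comes from density estimation in total variation, where the optimal factor is two (Chan et al., 2014; Bousquet et al., 2019). We know of no earlier determination of the optimal factor for the integrated intensity loss.

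We show that the optimal ratio equals the best constant in a deterministic inequality, which measures the cost of pooling subjects with different hazards. This constant is at most 3, and it converges to $\kappa_0$ as the misspecification shrinks. We construct a predictor that attains it, and prove that no predictor does better once the dimension exceeds the sample size. Averaging weights obtained by projecting this predictor have an asymptotic ratio of at most 4. Under covariate-dependent censoring, the optimal end-time and integrated ratios are infinite.

Several ingredients are borrowed. The inability of pooled survival data to reveal individual hazards is classical (Vaupel et al., 1979; see also Liu, 2026), as is the corresponding fact for dependent censoring (Tsiatis, 1975). Our lower bounds use the usual comparison of one distribution with a mixture, as in the work on density estimation. Our algorithm adapts exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), which builds on the information analysis of Russo and Van Roy (2016). The pooling inequality, its sharp local constant, and their role in model averaging appear to be new.

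Section 2 defines the risks, the pooling constant and the predictor. Section 3 states the optimality results, and Section 4 converts the predictor into weights. Section 5 lists what remains unresolved. All proofs are in the Appendix.

## 2. Model-Free Averaging of Cumulative Hazards

### 2.1 Integrated Intensity and Prediction Risk

Let $T$ be the failure time, $C\le\tau$ the censoring time, and $\mathbf Z\in\mathbb R^p$ the vector of predictors. We observe $n\ge3$ independent copies of $(X,\Delta,\mathbf Z)$, where $X=T\wedge C$ and $\Delta=I(T\le C)$. Write $\lambda(t|\mathbf Z)$ for the hazard and $\Lambda(t|\mathbf Z)$ for the cumulative hazard. The integrated intensity of subject $i$ is

$$\mu_i(t)=\int_0^tI(X_i\ge u)\lambda(u|\mathbf Z_i)\,\mathrm du=\Lambda(X_i\wedge t|\mathbf Z_i).$$

We are given candidate cumulative hazards $H_1,\dots,H_K$, for example Cox–Breslow fits from a separate sample, which we treat as fixed. For $\boldsymbol\omega$ in a set $\boldsymbol\Omega\subset[0,1]^K$, let $H_{\boldsymbol\omega}=\sum_k\omega_kH_k$. The risk process of a predictor $H$ is

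$$R(H,t)=\mathbb E\{\Lambda(X\wedge t|\mathbf Z)-H(X\wedge t|\mathbf Z)\}^2.$$

The expectation is over a new subject, and also over the data if $H$ depends on them. Thus $nR(H_{\boldsymbol\omega},t)$ is the mean of the loss process $L_n(\boldsymbol\omega,t)$ of He et al. (2020) on $n$ new subjects. Following their three criteria, we set

$$R^{\mathrm E}(H)=R(H,\tau),\qquad R^{\mathrm I}(H)=\frac1\tau\int_0^\tau R(H,t)\,\mathrm dt,\qquad R^{\mathrm S}(H)=\sup_{t\le\tau}R(H,t).$$

The symbol $\diamond$ stands for any of E, I and S.

### 2.2 Pooled Hazards

A *curve* is a nondecreasing Lipschitz function on $[0,\tau]$ that vanishes at zero. A *staircase* is a nondecreasing right-continuous function that vanishes at zero and takes finitely many values. When $T$ has the curve $A$ as its cumulative hazard, define

$$\ell_t(A,H)=\mathbb E\{A(T\wedge t)-H(T\wedge t)\}^2,\qquad \ell=\ell_\tau.$$

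Consider a population with finitely many types $U$, where type $u$ has the curve $A_u$. An observer who cannot distinguish the types sees the pooled curve $\bar A=-\log\mathbb E\exp(-A_U)$. For $\epsilon\in[0,\infty]$, let $\kappa(\epsilon)$ be the smallest nonnegative constant such that

$$\mathbb E\,\ell(A_U,\bar A)\le\kappa(\epsilon)\,\mathbb E\,\ell(A_U,H)\tag{1}$$

for every such population and every staircase $H$ with $\max_u\|A_u-H\|_\infty\le\epsilon$. The function $\kappa$ is nondecreasing. Rescaling time shows that it does not depend on $\tau$, so (1) also holds for each $\ell_t$.

### 2.3 Sequential Aggregation

The procedure takes as inputs $\gamma\in(0,1]$ and a lower bound $\delta$ on the probability of remaining at risk at $\tau$.

Let $0=t_0<\dots<t_m=\tau$ consist of $\tau$, the jump times of the candidates, and the multiples of $n^{-2}$ in $[0,\tau]$. Put $O_i=\max\{l:t_l\le X_i\}$. Choose a smallest $n^{-2}$-net of $\boldsymbol\Omega$ in the $\ell_1$ norm, and let $d_n$ be the logarithm of its size. Let $\mathcal H$ consist of the functions $\lfloor nH_{\boldsymbol\omega}\rfloor/n$ with $\boldsymbol\omega$ in the net. The procedure maintains a positive probability vector $\pi$ on

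$$\mathcal J=\mathcal H\times\{0,\dots,m\}\times\{0,1/n,2/n,\dots,3\}.$$

An index $j=(H,l,\rho)$ specifies a competitor, a horizon and a target ratio.

Use $\lfloor n/2\rfloor$ subjects to compute the Kaplan–Meier estimator of $\mathbb P(C\ge t)$ on the grid. Round it to multiples of $1/n$, raise it to $\delta$ where it is smaller, and call the result $\widehat G$. Label the other subjects $1,\dots,n'$.

Let $\mathcal F$ be the set of curves with Lipschitz constant at most $n$. A *scenario at* $\mathbf z$ is a triple $\theta=(A,G,j)$, where $A\in\mathcal F$, $G$ is nonincreasing on the grid with $G(0)=1$, and $j=(H,l,\rho)\in\mathcal J$, subject to

$$e^{-A(\tau)}G(\tau)\ge\delta,\qquad \kappa\big(\|A-H(\cdot|\mathbf z)\|_\infty\big)\le\rho.$$

Under $\theta$, let $O$ have the law $\mathbb P_\theta(O\ge k)=e^{-A(t_k)}G(t_k)$ on $\{0,\dots,m\}$. Given $\pi$ and $\mathbf z$, we seek $F\in\mathcal F$ and probability vectors $Q(\cdot|o)\ge\pi/2$, $o=0,\dots,m$, such that every scenario at $\mathbf z$ satisfies

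$$\ell_{t_l}(A,F)\le(1+\gamma)\rho\,\ell_{t_l}\{A,H(\cdot|\mathbf z)\}+\frac{16}{\gamma\delta^4}\left\{\mathbb E_\theta\log\frac{Q(j|O)}{\pi_j}+\|G-\widehat G\|_\infty^2+\frac1{n^2}\right\}.\tag{2}$$

This is a convex feasibility problem, and Lemma 5 shows that it has a solution. Only finitely many distinct problems can arise below. We fix one solution for each, which ensures measurability.

**Algorithm 1** Sequential aggregation

1. Let $\pi^{(1)}$ be uniform on $\mathcal J$.
2. For $i=1,\dots,n'$, let $F_i(\cdot|\mathbf z)$ and $Q_i(\cdot|\cdot,\mathbf z)$ solve (2) for $(\pi^{(i)},\mathbf z)$, and set $\pi^{(i+1)}=Q_i(\cdot|O_i,\mathbf Z_i)$.
3. Output $\widehat H=\sum_{i=1}^{n'}F_i/n'$.

## 3. Theory of Optimality

We use the following conditions.

**C1** The censoring time $C$ is independent of $(T,\mathbf Z)$.

**C2** Almost surely, $\mathbb P(X=\tau|\mathbf Z)\ge\delta>0$ and $\lambda(t|\mathbf Z)\le n$ on $[0,\tau]$.

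**C3** Each $H_k(\cdot|\mathbf z)$ is a staircase bounded by $n$. All jumps lie in a common set of at most $n$ time points.

Condition C1 leaves the censoring distribution unknown. The first part of C2 is the usual positivity condition. The bounds by $n$ in C2 and C3 serve only to discretize the problem. Breslow estimators fitted to one sample automatically share their jump times. No smoothness, sparsity or model is assumed for the dependence on $\mathbf Z$.

**Theorem 1** *For every $\epsilon\in(0,\infty]$, it holds that $\kappa_0\le\kappa(\epsilon)\le3$, where*

$$\kappa_0=\sup\frac{\iint_{0<u<v<1}\{b(u)+a(v)\}^3\,\mathrm du\,\mathrm dv}{\int_0^1\{a(u)^3+b(u)^3\}\,\mathrm du}\tag{3}$$

*and the supremum is over nonnegative $a,b\in L^3(0,1)$, not both zero. Moreover, $\kappa(\epsilon)=\kappa_0+O(\epsilon)$ as $\epsilon\downarrow0$, and*

$$2.66<\frac{429}{140}-\frac{2\pi}{9\sqrt3}\le\kappa_0<2.70.$$

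**Theorem 2** *Under conditions C1–C3, let $\epsilon_{\boldsymbol\omega}=\operatorname{ess\,sup}\|\Lambda(\cdot|\mathbf Z)-H_{\boldsymbol\omega}(\cdot|\mathbf Z)\|_\infty$. For all $\boldsymbol\omega\in\boldsymbol\Omega$ and $t\in[0,\tau]$,*

$$R(\widehat H,t)\le(1+\gamma)^3\left\{\kappa\Big(\epsilon_{\boldsymbol\omega}+\frac2n\Big)+\frac1n\right\}R(H_{\boldsymbol\omega},t)+\frac{c\,(d_n+\log n)}{\gamma n},$$

*where $c$ depends only on $\delta$ and $\tau$. The same inequality therefore holds for $R^{\mathrm E}$, $R^{\mathrm I}$ and $R^{\mathrm S}$.*

For selection among the candidates, $d_n\le\log K$. For the full hypercube of He et al. (2020), $d_n\le K\log(1+Kn^2)$. Fix $\delta$ and $\tau$, take $\gamma=1/\log n$, and suppose that the oracle risk is of larger order than $n^{-1}(d_n+\log n)\log n$. Then

$$\limsup_{n\to\infty}\frac{R^\diamond(\widehat H)}{\inf_{\boldsymbol\omega\in\boldsymbol\Omega}R^\diamond(H_{\boldsymbol\omega})}\le\kappa(\infty)\le3.\tag{4}$$

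If the optimal weights also satisfy $\epsilon_{\boldsymbol\omega}\to0$, the bound improves to $\kappa_0$. Neither $\kappa(\infty)$ nor $\kappa_0$ can be lowered.

**Theorem 3** *Let $\epsilon\in(0,\infty]$ and $0<r<\kappa(\epsilon)$. There are $\delta,c_*>0$ and two candidates, depending on $\mathbf Z$ only through $Z_1$, with the following property. For all large $n$ and every $p>n$, there is a finite family $\mathcal P$ of distributions satisfying C1–C3, with $\mathbf Z\sim N(\mathbf 0,\mathbf I_p)$, such that every predictor $\widetilde H$ based on the data satisfies*

$$\max_{P\in\mathcal P}\frac{R^\diamond(\widetilde H)}{\min\{R^\diamond(H_1),R^\diamond(H_2)\}}>r,\qquad\diamond\in\{\mathrm E,\mathrm I,\mathrm S\}.\tag{5}$$

*Under each $P\in\mathcal P$, both candidates are uniformly within $3\epsilon$ of $\Lambda$ and have risks at least $c_*$.*

Taking $\epsilon=\infty$ shows that $\kappa(\infty)$ is the optimal ratio. Letting $\epsilon$ decrease slowly with $n$ shows that $\kappa_0$ is the optimal ratio under vanishing misspecification. The next result shows that C1 cannot be weakened to the usual conditional independence.

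**Theorem 4** *Replace C1 by the independence of $T$ and $C$ given $\mathbf Z$. Then the conclusion of Theorem 3 holds for $\diamond\in\{\mathrm E,\mathrm I\}$ with $\delta=1/3$, for every $\epsilon>0$ and every finite $r$.*

These lower bounds lie outside the conditions of He et al. (2020). Their condition C5, evaluated at $\boldsymbol\omega=\mathbf 0$, requires $\sum_i\mu_i(\tau)^2=O_p(n^{1/2}K^2)$. In our constructions $K=2$ and this sum is of order $n$.

## 4. Computation of Weights

The predictor $\widehat H$ is a cumulative hazard, but it need not be a weighted sum of the candidates. Weights can be recovered by quadratic programming. On $n$ further subjects, let $\widehat{\mathbf h}(t)$ and $\mathbf h_{\boldsymbol\omega}(t)$ have entries $\widehat H(X_i\wedge t|\mathbf Z_i)$ and $H_{\boldsymbol\omega}(X_i\wedge t|\mathbf Z_i)$. Define

$$\widehat{\boldsymbol\omega}_{\mathrm E}\in\arg\min_{\boldsymbol\omega\in\boldsymbol\Omega}\|\widehat{\mathbf h}(\tau)-\mathbf h_{\boldsymbol\omega}(\tau)\|^2,\qquad
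\widehat{\boldsymbol\omega}_{\mathrm I}\in\arg\min_{\boldsymbol\omega\in\boldsymbol\Omega}\int_0^\tau\|\widehat{\mathbf h}(t)-\mathbf h_{\boldsymbol\omega}(t)\|^2\,\mathrm dt.$$

These criteria have the form of the end-time and integrated criteria of He et al. (2020), with $\widehat{\mathbf h}$ in place of the counting process. Let $L_n(\boldsymbol\omega,t)=\|\boldsymbol\mu(t)-\mathbf h_{\boldsymbol\omega}(t)\|^2$. Write $L_n^{\mathrm E}$ for its value at $\tau$ and $L_n^{\mathrm I}$ for its time average.

**Theorem 5** *If $\boldsymbol\Omega$ is compact and convex, then for $\diamond\in\{\mathrm E,\mathrm I\}$,*

$$\mathbb EL_n^\diamond(\widehat{\boldsymbol\omega}_\diamond)\le\mathbb E\inf_{\boldsymbol\omega\in\boldsymbol\Omega}L_n^\diamond(\boldsymbol\omega)+nR^\diamond(\widehat H).$$

*In the setting of (4), the left side is therefore at most $\{4+o(1)\}\inf_{\boldsymbol\omega}\mathbb EL_n^\diamond(\boldsymbol\omega)$.*

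## 5. Remarks

The excess over one comes from heterogeneity that the predictors determine but the sample cannot reveal. Such heterogeneity leaves the law of the data essentially unchanged while changing which candidate has the smallest loss.

Three constants remain unevaluated. The unrestricted optimal ratio is exactly $\kappa(\infty)$, but we have only located it in $[\kappa_0,3]$. We do not know the optimal ratio when the output must be a weighted sum of the candidates. We also do not know whether the supremum risk admits a finite ratio under covariate-dependent censoring.

The lower bounds are worst-case over candidates, as is customary in aggregation theory, and particular fitted Cox models may permit smaller ratios. Finally, problem (2) has infinitely many constraints. Algorithm 1 establishes what is statistically attainable, and we do not claim that it is computationally efficient.

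## Appendix. Theoretical Proofs

In Lemmas 1–4 and the proof of Theorem 1, all curves and staircases are continued beyond $\tau$ with slope one. This continuation commutes with pooling and keeps differences constant after $\tau$. Hence

$$\ell(A,H)=\int_0^\infty(A-H)^2e^{-A}\,\mathrm dA.$$

We write $\bar L=\mathbb E\,\ell(A_U,\bar A)$ and $L_H=\mathbb E\,\ell(A_U,H)$.

**Lemma 1** *Let $\varphi(x)=2\int_0^xye^y\,\mathrm dy$. For curves $A$ and $B$,*

$$\ell(A,B)=\int_0^\infty\varphi(B-A)e^{-B}\,\mathrm dB.$$

**Proof** Put $D=B-A$ and $\psi(x)=\int_0^xy^2e^y\,\mathrm dy$, so that $\psi'-\psi=\varphi$. Then

$$\mathrm d\{e^{-B}\psi(D)\}=\varphi(D)e^{-B}\,\mathrm dB-D^2e^{-A}\,\mathrm dA.$$

The function $e^{-B}\psi(D)$ vanishes at zero and at infinity. ■

**Lemma 2** *It holds that $\kappa(\infty)\le3$.*

**Proof** Given $U$, let $T$ have cumulative hazard $A_U$. Both $W=A_U(T)$ and $V=\bar A(T)$ are standard exponential, and $T$ is almost surely a nondecreasing function of $V$. By approximation in $L^2$, it suffices to show

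$$\|W-V\|_2^2\le3\|W-h\|_2^2$$

when $h$ is a nondecreasing function of $V$ with finitely many values.

Replace $h$ by the best approximation to $W$ among nondecreasing functions that are constant on the same intervals. Let $\mathcal G$ be generated by the level sets of this new $h$. Each value can be perturbed in either direction without violating monotonicity, so $h=\mathbb E(W|\mathcal G)$. Put $V'=\mathbb E(V|\mathcal G)$ and $W'=\mathbb E(W|\mathcal G,U)$. We establish three inequalities.

First, $V$ and $W$ have the same law and $h$ is nondecreasing in $V$. The rearrangement inequality gives $\mathbb E(Wh)\le\mathbb E(Vh)$, and hence

$$\|V-h\|_2\le\|W-h\|_2.\tag{6}$$

Second, given $U$, both $W$ and $V$ are nondecreasing in $T$. Therefore

$$\langle W-W',V-V'\rangle=\mathbb E\operatorname{Cov}(W,V|\mathcal G,U)\ge0.\tag{7}$$

Third, we claim that

$$\|V-V'\|_2\le\|W-W'\|_2.\tag{8}$$

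Up to null sets, an atom of $\mathcal G$ has the form $I=\{t<T\le t'\}$ with $t'\le\infty$. Define $f(s)=s\log^2s/(1-s)$, with $f(0)=f(1)=0$, and $\Psi(x,y)=x-y-xf(y/x)$. The variance formula for a truncated exponential variable gives

$$\mathbb P(I|U)\operatorname{Var}(W|I,U)=\Psi(e^{-A_U(t)},e^{-A_U(t')}),\qquad
\mathbb P(I)\operatorname{Var}(V|I)=\Psi(e^{-\bar A(t)},e^{-\bar A(t')}).$$

With $s=e^{-x}$ and $k=1/(e^x-1)$, differentiation yields

$$s^2f''(s)=2k(1-xk)\{1-x(1+k)\}<0,$$

because $xk<1<x(1+k)$. Thus $f$ is concave and $\Psi$ is convex. Applying Jensen's inequality in $U$ and summing over atoms proves (8).

Since $W-h$ is orthogonal to all $\mathcal G$-measurable variables, (7) and (8) give

$$\begin{aligned}
2\langle W-h,h-V\rangle&=-2\langle W-h,V-V'\rangle\le-2\langle W'-h,V-V'\rangle\\
&\le\|W'-h\|_2^2+\|W-W'\|_2^2=\|W-h\|_2^2.
\end{aligned}$$

Expanding $\|(W-h)+(h-V)\|_2^2$ and using (6) completes the proof. ■

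**Lemma 3** *Let $\ell_+(A,B)=\int(A-B)_+^2e^{-A}\,\mathrm dA$ and $\ell_-(A,B)=\int(B-A)_+^2e^{-A}\,\mathrm dA$. For curves $A\ge A'$ and any curve $B$,*

$$\ell(A,A')^{1/3}\le\ell_+(A,B)^{1/3}+\ell_-(A',B)^{1/3}.$$

**Proof** Replacing $B$ by $(B\vee A')\wedge A$ does not increase the right side, so assume $A\ge B\ge A'$. Put $x=A-B$, $z=B-A'$ and $w=x+z$. For $\alpha\in(0,1)$, define

$$\Phi(x,z)=\begin{cases}z^3/\{3(1-\alpha)^2\},&x\le\alpha w,\\ w^3/3-x^3/(3\alpha^2),&x>\alpha w.\end{cases}$$

The two expressions and their gradients agree on $x=\alpha w$, so $\Phi$ is continuously differentiable on the nonnegative quadrant. In both regions,

$$\Phi_x\le0,\qquad\Phi_z\ge w^2,\qquad\Phi_z-\Phi_x\le\frac{x^2}{\alpha^2}+\frac{z^2}{(1-\alpha)^2}.$$

Temporarily truncate all three curves at a level $y>0$. They then agree initially and eventually, and

$$0=\int\mathrm d\Phi=\int\Phi_x\,\mathrm dA+\int(\Phi_z-\Phi_x)\,\mathrm dB-\int\Phi_z\,\mathrm dA'.$$

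It follows that

$$\int w^2\,\mathrm dA'\le\alpha^{-2}\int x^2\,\mathrm dB+(1-\alpha)^{-2}\int z^2\,\mathrm dB.$$

Since $\int w^2\mathrm dw=\int x^2\mathrm dx=\int z^2\mathrm dz=0$, the three integrators may be replaced by $\mathrm dA$, $\mathrm dA$ and $\mathrm dA'$, respectively. Truncation changes nothing where $A<y$ and can only decrease $z$. For the original curves we thus obtain

$$\int_{A<y}w^2\,\mathrm dA\le\alpha^{-2}\int_{A<y}x^2\,\mathrm dA+(1-\alpha)^{-2}\int_{A'<y}z^2\,\mathrm dA'.$$

Integration against $e^{-y}\mathrm dy$ gives

$$\ell(A,A')\le\alpha^{-2}\ell_+(A,B)+(1-\alpha)^{-2}\ell_-(A',B).$$

The infimum of the right side over $\alpha$ is $\{\ell_+(A,B)^{1/3}+\ell_-(A',B)^{1/3}\}^3$. ■

**Lemma 4** *Represent a finite population by curves $A_u$, $0<u<1$, with $U$ uniform. If $\|A_u-A_v\|_\infty\le2\epsilon\le1$ for all $u,v$, then*

$$\iint_{u<v}\ell(A_u,A_v)\,\mathrm du\,\mathrm dv=\{1+O(\epsilon)\}\bar L,$$

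*where the implied constant is absolute.*

**Proof** Let $D_u=\bar A-A_u$ and $m_k(t)=\int_0^1D_u(t)^k\,\mathrm du$. We have $|D_u|\le2\epsilon$ and $\int e^{D_u}\mathrm du=1$, so

$$|m_1|=\int(e^{D_u}-1-D_u)\,\mathrm du\le\tfrac12e^{2\epsilon}m_2\le\epsilon e^{2\epsilon}m_2^{1/2}.$$

For $|x|\le2\epsilon$, we have $\varphi(x)=\{1+O(\epsilon)\}x^2$. With $T$ as in Lemma 2, Lemma 1 therefore gives

$$\mathbb Em_2(T)=\{1+O(\epsilon)\}\bar L,\qquad\ell(A_u,A_v)=\{1+O(\epsilon)\}\ell(A_v,A_u).$$

By the Cauchy–Schwarz inequality,

$$\int_0^1\!\!\int_0^1\ell(A_u,A_v)\,\mathrm du\,\mathrm dv=\bar L+\mathbb Em_2(T)-2\mathbb E\{D_U(T)m_1(T)\}=\{2+O(\epsilon)\}\bar L.$$

The approximate symmetry of $\ell$ finishes the proof. ■

**Lemma 5** *For every positive probability vector $\pi$ and every $\mathbf z$, problem (2) has a solution.*

**Proof** We use the following form of the minimax theorem of Fan (1953). Suppose that a family of continuous convex functions on a compact convex set is such that every finite convex combination is nonpositive somewhere. Then all members are nonpositive at a common point.

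The pairs $(F,Q)$ form a compact convex set, with the uniform norm on $\mathcal F$. The left side of (2) minus its right side is continuous and convex in $(F,Q)$. It therefore suffices to satisfy (2) on average under an arbitrary finitely supported law of the scenario $(A,G,J)$. Let $\mathbb P$ and $\mathbb E$ refer to this law together with $O$. Set

$$F=-\log\mathbb Ee^{-A},\qquad F_j=-\log\mathbb E(e^{-A}|J=j),\qquad Q(j|o)=\tfrac12\{\mathbb P(J=j|O=o)+\pi_j\},$$

with $Q(\cdot|o)=\pi$ when $o$ has probability zero. The curves $F$ and $F_j$ belong to $\mathcal F$, because their derivatives are weighted averages of derivatives of curves in $\mathcal F$.

Conditionally on $J=j=(H,l,\rho)$, inequality (1) holds with constant $\rho$. Since $(x+y)^2\le(1+\gamma)x^2+2y^2/\gamma$,

$$\mathbb E\{\ell_{t_l}(A,F)|j\}\le(1+\gamma)\rho\,\mathbb E[\ell_{t_l}\{A,H(\cdot|\mathbf z)\}|j]+\frac2\gamma\|F-F_j\|_\infty^2.\tag{9}$$

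Let $\zeta=\|G-\widehat G\|_\infty$, and let $v_j$ be the total variation distance between the law of $O$ given $J=j$ and its marginal law. At each grid point,

$$\widehat G\,|e^{-F_j}-e^{-F}|\le v_j+\mathbb E(\zeta|j)+\mathbb E\zeta.$$

The quantities $\widehat G$, $e^{-F}$ and $e^{-F_j}$ are at least $\delta$, and $F-F_j$ varies by at most $1/n$ within a grid cell. Hence

$$\|F-F_j\|_\infty\le\delta^{-2}\{v_j+\mathbb E(\zeta|j)+\mathbb E\zeta+1/n\}.$$

Let $\mathcal I$ be the mutual information between $J$ and $O$. Pinsker's inequality gives $\mathbb Ev_J^2\le\mathcal I/2$, so

$$\mathbb E\|F-F_J\|_\infty^2\le8\delta^{-4}(\mathcal I/2+\mathbb E\zeta^2+n^{-2}).$$

Finally, by concavity of the logarithm,

$$\mathbb E\log\frac{Q(J|O)}{\pi_J}\ge\frac12\mathbb E\log\frac{\mathbb P(J|O)}{\pi_J}=\frac12\{\mathcal I+\mathrm{KL}(\mathbb P_J\|\pi)\}\ge\frac{\mathcal I}2.$$

Averaging (9) over $j$ now yields the averaged form of (2). ■

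**Proof of Theorem 1** Lemma 2 gives $\kappa(\epsilon)\le3$.

*The local upper bound.* Take a population and a staircase $H$ as in (1), with $\epsilon$ small. The curves differ from one another by at most $2\epsilon$, and this is the only use we make of $\epsilon$. Replacing the jumps of $H$ by steep ramps on their left gives curves $B$ with $L_B\to L_H$. It therefore suffices to compare $\bar L$ with $L_B$ for a curve $B$.

Sort the population at each time by setting

$$A_u^*=\max_{I:\,\mathbb P(U\in I)\ge u}\ \min_{i\in I}A_i,\qquad0<u<1.$$

These are finitely many curves, nonincreasing in $u$. For uniform $u$, the law of $A_u^*(t)$ equals that of $A_U(t)$ at every $t$. Sorting thus preserves $\bar A$ and the bound $2\epsilon$. By Lemma 1, it also preserves $\bar L$ and $L_B$.

Put $b(u)=\ell_+(A_u^*,B)^{1/3}$ and $a(u)=\ell_-(A_u^*,B)^{1/3}$, so that $L_B=\int(a^3+b^3)$. Lemmas 3 and 4 give

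$$\{1+O(\epsilon)\}\bar L=\iint_{u<v}\ell(A_u^*,A_v^*)\le\iint_{u<v}\{b(u)+a(v)\}^3\le\kappa_0L_B.$$

Hence $\kappa(\epsilon)\le\kappa_0\{1+O(\epsilon)\}$.

*The lower bound.* Take $\tau=3$, a small $\eta>0$, and $M$ equally likely types with parameters $a_i,b_i\in[0,1]$. Let $B(t)$ equal $\eta t$ on $[0,1]$, $\eta$ on $[1,2]$, and $\eta(t-1)$ on $[2,3]$. Define

$$A_i(t)=\begin{cases}\min\{B(t),\eta(1-a_i)\},&t\le1+(i-1)/M,\\ \max\{B(t),\eta(1+b_i)\},&t\ge1+i/M,\end{cases}$$

with linear interpolation in between. Outside the interpolation interval, $A_i$ increases only where it equals $B$, and $A_i(3)=B(3)$. Therefore

$$\ell(A_i,B)\le\eta^3(a_i^3+b_i^3)/3.$$

For $i<j$, the curve $A_j$ equals $\eta(1-a_j)$ throughout $[1-a_j,1+i/M]$. On this interval, $A_i$ rises from at most $\eta(1-a_j)$ to $\eta(1+b_i)$. Therefore

$$\ell(A_i,A_j)\ge e^{-2\eta}\eta^3(b_i+a_j)^3/3.$$

We have $\|A_i-B\|_\infty\le\eta$, and $B$ is a uniform limit of staircases. Applying Lemma 4 and letting $\eta\downarrow0$ gives, for every $\epsilon>0$,

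$$\kappa(\epsilon)\ge\frac{M^{-2}\sum_{i<j}(b_i+a_j)^3}{M^{-1}\sum_i(a_i^3+b_i^3)}.$$

The ratio is scale invariant, and continuous functions are dense in $L^3$. Passing to Riemann integrals proves $\kappa(\epsilon)\ge\kappa_0$.

*The numerical bounds.* For $a(u)=u^{2/3}$ and $b(u)=(1-u)^{2/3}$, the denominator of (3) is $2/3$. The numerator is

$$\frac12+\frac{18}5\left\{\frac37-\mathrm B\Big(\frac73,\frac83\Big)\right\},\qquad\mathrm B\Big(\frac73,\frac83\Big)=\frac{10\pi}{243\sqrt3},$$

where $\mathrm B$ is the beta function. The ratio equals $429/140-2\pi/(9\sqrt3)=2.6612\ldots$.

For the upper bound, let $b_0(u)=4-3u$ and $a_0(v)=1+3v$. Hölder's inequality gives

$$\{b(u)+a(v)\}^3\le\{5+3(v-u)\}^2\left\{\frac{b(u)^3}{b_0(u)^2}+\frac{a(v)^3}{a_0(v)^2}\right\}.$$

Integrating over $u<v$ yields

$$\kappa_0\le\max_{0\le x\le1}\frac{25x+15x^2+3x^3}{(1+3x)^2}<2.7.$$

The last step holds because $2.7-8.8x+9.3x^2-3x^3$ has its minimum on $[0,1]$ at $x=11/15$, where it exceeds $0.06$. ■

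**Proof of Theorem 2** Let $G(t)=\mathbb P(C\ge t)$, and let $G_k$ be its Kaplan–Meier estimator from $k$ subjects. The inequality of Bitouzé et al. (1999), with the roles of failure and censoring exchanged, states that

$$\mathbb P\Big\{k^{1/2}\sup_{t\le\tau}\mathbb P(T>t)\,|G_k(t)-G(t)|>x\Big\}\le2.5\exp(-2x^2+c_0x)$$

for an absolute constant $c_0$. Conditions C1 and C2 therefore give $\mathbb E\|\widehat G-G\|_\infty^2\le c/n$.

Fix $\boldsymbol\omega$. By C3, some $H\in\mathcal H$ is uniformly within $2/n$ of $H_{\boldsymbol\omega}$. Let $\rho$ be $\kappa(\epsilon_{\boldsymbol\omega}+2/n)$ rounded up to a multiple of $1/n$. Lemma 2 gives $\rho\le3$. For any $l$, put $j=(H,l,\rho)$. Then $(\Lambda(\cdot|\mathbf z),G,j)$ is a scenario at almost every $\mathbf z$, and it gives the true law of $O_i$ conditionally on $\mathbf Z_i=\mathbf z$.

Write $\mathcal R_t(F)=\mathbb E\,\ell_t\{\Lambda(\cdot|\mathbf Z),F(\cdot|\mathbf Z)\}$. Subject $i$ is independent of $(\pi^{(i)},\widehat G)$. Evaluating (2) at $\mathbf Z_i$ and taking expectations gives

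$$\mathcal R_{t_l}(F_i)\le(1+\gamma)\rho\,\mathcal R_{t_l}(H)+\frac{16}{\gamma\delta^4}\left\{\mathbb E\log\frac{\pi_j^{(i+1)}}{\pi_j^{(i)}}+\frac cn\right\}.$$

The logarithms telescope to at most $\log|\mathcal J|\le d_n+c\log n$. By convexity of the loss,

$$\mathcal R_{t_l}(\widehat H)\le(1+\gamma)\rho\,\mathcal R_{t_l}(H)+\frac{c(d_n+\log n)}{\gamma n}.$$

For a general $t$, let $t_l$ be the last grid point not exceeding $t$. On $[t_l,t]$, the function $H$ is constant, while $\Lambda$ and $\widehat H$ increase by at most $1/n$. Thus

$$\mathcal R_t(\widehat H)^{1/2}\le\mathcal R_{t_l}(\widehat H)^{1/2}+1/n,\qquad\mathcal R_{t_l}(H)^{1/2}\le\mathcal R_t(H_{\boldsymbol\omega})^{1/2}+3/n.$$

Two applications of $(x+y)^2\le(1+\gamma)x^2+2y^2/\gamma$ prove the stated bound with $\mathcal R_t$ in place of $R(\cdot,t)$. Finally, C1 gives $R(F,t)=\int\mathcal R_{s\wedge t}(F)\,\mathbb P(C\in\mathrm ds)$ for every predictor $F$. Integration over $s$ completes the proof. ■

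**Proof of Theorem 3** Choose a population and a staircase $H$, admissible in (1), with $\bar L>rL_H$. Both sides are continuous in the type probabilities. By rounding these probabilities and repeating curves, we may take $U$ uniform on the field $\mathbb F_q$ for a large prime $q$, with

$$\{1-(q-1)^{-1}\}\bar L>rL_H.\tag{10}$$

*The distributions.* Let $M$ be a large integer. Split the range of $Z_1$ into $q^2M$ equally likely intervals. This defines independent uniform variables $\xi_0,\xi_1\in\mathbb F_q$ and $\nu\in\{0,\dots,M-1\}$. For $k\ge2$, obtain a uniform $\xi_k\in\mathbb F_q$ from $Z_k$ in the same way. Put $\boldsymbol\xi=(\xi_1,\dots,\xi_p)^\top$ and

$$\sigma_\nu(t)=\min\{(M^2t-\nu\tau)_+,\tau\}.$$

The $M$ clocks $\sigma_\nu$ run from $0$ to $\tau$ during nonoverlapping subintervals of $[0,\tau/M]$.

Let $C=\tau$. Under $P_*$, take $\Lambda=\bar A\circ\sigma_\nu$. For $\boldsymbol\beta\in\mathbb F_q^p$, let $P_{\boldsymbol\beta}$ have $\Lambda=A_U\circ\sigma_\nu$, where $U=\xi_0+\boldsymbol\beta^\top\boldsymbol\xi$. This $U$ is uniform and independent of $\nu$. The family $\mathcal P$ consists of $P_*$ and all $P_{\boldsymbol\beta}$.

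*The candidates.* Take $H_1=H\circ\sigma_\nu$ and $H_2=H'\circ\sigma_\nu$, where $H'$ is a staircase within $\eta\le\epsilon$ of $\bar A$. Conditions C1–C3 hold for some $\delta>0$ and all large $n$. Since $\|\bar A-H\|_\infty\le\epsilon$, both candidates are within $3\epsilon$ of each true $\Lambda$. Their risks do not depend on $n$, $p$ or $\boldsymbol\beta$. These risks are positive, because the candidates take finitely many values whereas the law of $\Lambda(X\wedge t|\mathbf Z)$ has a continuous component for $t\ge\tau/M$.

Under $P_{\boldsymbol\beta}$, the loss of $H_1$ is $L_H$ for a finished clock and zero for a clock that has not started. At most one clock is running at any time. Hence, for all $t$,

$$R_{\boldsymbol\beta}(H_1,t)\le L_H+c_1/M,\qquad R_*(H_2,t)\le\eta^2,\tag{11}$$

where $c_1=\max_u\|A_u-H\|_\infty^2$.

*The comparison.* Draw $\boldsymbol\beta$ uniformly, and consider the $n$ observed subjects together with the new subject. Let $\mathcal E$ be the event that their $n+1$ vectors $\boldsymbol\xi$ are linearly independent. Since $p>n$,

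$$\mathbb P(\mathcal E)=\prod_{i=0}^n(1-q^{i-p})\ge1-(q-1)^{-1}.$$

On $\mathcal E$, conditionally on all the predictors, the $n+1$ types are independent and uniform. The observations on $\mathcal E$ therefore have the same law as under $P_*$.

For $t\ge\tau/M$, the difference between $A_U\circ\sigma_\nu$ and $\bar A\circ\sigma_\nu$, evaluated at the new subject's $X\wedge t$, has mean square $\bar L$ given $\mathcal E$. Inserting $\widetilde H$ and applying Minkowski's inequality on $\mathcal E$ gives

$$\{\mathbb P(\mathcal E)\bar L\}^{1/2}\le\Big\{q^{-p}\sum_{\boldsymbol\beta}R_{\boldsymbol\beta}(\widetilde H,t)\Big\}^{1/2}+R_*(\widetilde H,t)^{1/2}.\tag{12}$$

Suppose that (5) fails. For E and S, use (12) at $t=\tau$. For I, take its norm in $L^2(\mathrm dt/\tau)$ over $[\tau/M,\tau]$. In each case, (11) implies

$$\big[(1-M^{-1})\{1-(q-1)^{-1}\}\bar L\big]^{1/2}\le\{r(L_H+c_1/M)\}^{1/2}+r^{1/2}\eta.$$

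This contradicts (10) when $M$ is large and $\eta$ is small. Neither choice depends on $n$ or $\widetilde H$. ■

**Proof of Theorem 4** Use the hidden type $U$ of the preceding proof with $q=2$, and omit the clocks. Then $\mathbb P(\mathcal E)\ge\prod_{k\ge1}(1-2^{-k})>1/4$.

Fix a small $\eta>0$ and put $h=\eta\tau$. Let $A_0$ rise linearly from $0$ to $\eta$ on $[0,h]$, and let $A_1$ do so on $[h,2h]$. Both are constant elsewhere. Under $P_{\boldsymbol\beta}$, type $u$ has cumulative hazard $A_u$. Type 0 has $C=h$ or $C=\tau$ with equal probabilities, independently of $T$, and type 1 has $C=\tau$. Thus $T$ and $C$ are independent given $\mathbf Z$, and $\mathbb P(X=\tau|\mathbf Z)\ge e^{-\eta}/2\ge1/3$.

From the pooled law of $(X,\Delta)$, define the curve $A_*$ by

$$\mathrm dA_*(t)=\mathbb P(X\in\mathrm dt,\Delta=1)/\mathbb P(X\ge t).$$

Under $P_*$, let $T$, $C$ and $\mathbf Z$ be independent, with $T$ having cumulative hazard $A_*$. Let $C=h$ with the pooled probability $\mathbb P(X=h|X\ge h)$, and $C=\tau$ otherwise. Both cause-specific hazards agree with those of the pooled law, so the laws of $(X,\Delta)$ agree.

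We have $A_*(h)=-\log\{(1+e^{-\eta})/2\}\le\eta/2$, while $A_0(h)=\eta$. The event $\{U=0,X=h\}$ has probability $e^{-\eta}/4\ge1/6$. Hence

$$\mathbb E\{A_U(X\wedge t)-A_*(X\wedge t)\}^2\ge\eta^2/24,\qquad t\ge h.$$

The argument for (12) therefore applies for $t\ge h$, with left side $(\eta^2/96)^{1/2}$.

Let $H_1$ and $H_2$ be staircases within $\eta^2$ of $A_0$ and $A_*$. They are within $O(\eta)$ of every true $\Lambda$, and their risks are positive constants as before. For $t\ge2h$, we have $A_U(X\wedge t)=A_0(X\wedge t)$ unless a type 1 subject fails, an event of probability at most $\eta$. Thus $R_{\boldsymbol\beta}(H_1,t)\le4\eta^3$ for $t\ge2h$, and $R_{\boldsymbol\beta}(H_1,t)\le4\eta^2$ for all $t$. For $\diamond\in\{\mathrm E,\mathrm I\}$, it follows that

$$R^\diamond_{\boldsymbol\beta}(H_1)\le12\eta^3,\qquad R_*^\diamond(H_2)\le\eta^4.$$

A predictor with ratio at most $r$ throughout the family would force

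$$\{(1-\eta)\eta^2/96\}^{1/2}\le(12r\eta^3)^{1/2}+r^{1/2}\eta^2,$$

which is false for small $\eta$. ■

**Proof of Theorem 5** Work in $\mathbb R^n$ for E, and in $L^2([0,\tau],\mathrm dt/\tau;\mathbb R^n)$ for I. Let $\mathbf g=\mathbf h_{\widehat{\boldsymbol\omega}_\diamond}$, the projection of $\widehat{\mathbf h}$ onto the convex set $\{\mathbf h_{\boldsymbol\omega}:\boldsymbol\omega\in\boldsymbol\Omega\}$. For every $\boldsymbol\omega\in\boldsymbol\Omega$,

$$\|\boldsymbol\mu-\mathbf g\|^2+\|\boldsymbol\mu+\mathbf g-\widehat{\mathbf h}-\mathbf h_{\boldsymbol\omega}\|^2=\|\boldsymbol\mu-\widehat{\mathbf h}\|^2+\|\boldsymbol\mu-\mathbf h_{\boldsymbol\omega}\|^2+2\langle\widehat{\mathbf h}-\mathbf g,\mathbf h_{\boldsymbol\omega}-\mathbf g\rangle.$$

The inner product is nonpositive by the projection property. Minimizing over $\boldsymbol\omega$ and taking expectations proves the first claim. The second follows from (4) and $\mathbb EL_n^\diamond(\boldsymbol\omega)=nR^\diamond(H_{\boldsymbol\omega})$. ■

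## References

Tomohiro Ando and Ker-Chau Li. A model-averaging approach for high-dimensional regression. *Journal of the American Statistical Association*, 109(505): 254–265, 2014.

D. Bitouzé, B. Laurent, and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 35(6): 735–763, 1999.

Olivier Bousquet, Daniel Kane, and Shay Moran. The optimal approximation factor in density estimation. In *Conference on Learning Theory*, 2019. arXiv:1902.05876.

Siu-On Chan, Ilias Diakonikolas, Rocco A. Servedio, and Xiaorui Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *Advances in Neural Information Processing Systems*, 2014.

Ky Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1): 42–47, 1953.

Stéphane Gaïffas and Agathe Guilloux. Learning and adaptive estimation for marker-dependent counting processes. arXiv:0909.5342, 2009.

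Bruce E. Hansen and Jeffrey S. Racine. Jackknife model averaging. *Journal of Econometrics*, 167(1): 38–46, 2012.

Baihua He, Yanyan Liu, Yuanshan Wu, Guosheng Yin, and Xingqiu Zhao. Functional martingale residual process for high-dimensional Cox regression with model averaging. *Journal of Machine Learning Research*, 21(207): 1–37, 2020.

Sündüz Keleş, Mark van der Laan, and Sandrine Dudoit. Asymptotically optimal model selection method with right censored outcomes. *Bernoulli*, 10(6): 1011–1037, 2004.

Tor Lattimore and András György. Mirror descent and the information ratio. In *Conference on Learning Theory*, 2021. arXiv:2009.12228.

Tor Lattimore and Csaba Szepesvári. Exploration by optimisation in partial monitoring. In *Conference on Learning Theory*, 2020.

Xijia Liu. What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276, 2026.

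Daniel Russo and Benjamin Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68): 1–30, 2016.

Anastasios Tsiatis. A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72(1): 20–22, 1975.

William G. Underwood, Henry W. J. Reeve, Oliver Y. Feng, Samuel A. Lambert, Bhramar Mukherjee, and Richard J. Samworth. Upgrading survival models with CARE. arXiv:2506.23870, 2025.

James W. Vaupel, Kenneth G. Manton, and Eric Stallard. The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography*, 16(3): 439–454, 1979.

Zhengyan Wan, Fang Fang, and Binyan Jiang. High-dimensional model averaging via cross-validation. arXiv:2506.08451, 2025.
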